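# The Least Bias of the Akaike Information Criterion over Non-nested Families of Orthogonal Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the best of $q$ models with $k$ parameters is selected, the penalty of the Akaike Information Criterion (AIC) is too small. Schmidt and Makalic computed the required correction for independent models and proposed it as an upper bound for overlapping ones. This paper determines how far that bound can be lowered in Gaussian regression on pure noise, with known variance and orthonormal features. Among all families of $\binom pk$ distinct $k$-feature models, drawn from any number of features, all-subsets regression on $p$ features has the stochastically smallest best fit, and is the only family with the least bias. For all other $q$, the bound obtained is within an additive constant of the least bias. These results follow from an inequality of Kruskal–Katona type for the heaviest set of a uniform family, valid for independent, identically distributed weights with decreasing failure rate. When features enter in groups of $d$, all-subsets regression is extremal for all $k$ and $p$ if and only if $d\le2$.

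## 1 Introduction

The AIC [1] charges a model with $k$ free parameters a penalty of $2k$, however many other models of that size were tried. Schmidt and Makalic [2] showed that if $q$ independent models of size $k$ all contain the truth, the asymptotically correct charge for the best of them is $2\alpha(k,q)$. Here $\alpha(k,q)$ is the expected maximum of $q$ independent $\chi^2_k$ variates. Candidate models usually share features, and for this case, with all-subsets regression as the leading example, they offer $2\alpha(k,q)$ as an upper bound. This leaves the opposite question open: *how much of the bias can overlap remove, and which pattern of overlap removes the most?*

For orthogonal features, the bias of all-subsets regression itself has been studied (see, for example, [3,4]). Bounds for arbitrary families of sets come from the theory of random processes. For symmetric exponential weights, Talagrand [5] (see also [6]) showed that the heaviest of $q$ sets has expected weight at least a constant multiple of $\log q$.

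The closest earlier work is that of Barvinok and Samorodnitsky [7], who also treat symmetric weights. For logistic and exponential weights they found the best constants in such bounds, attained by subcubes, whose sets have varying sizes. They also gave an asymptotically sharp bound for sets of size at most $k$, and described families that minimise the expected maximum up to an error $o(N)$ on $N$ elements. These results concern expectations, and do not identify the minimiser among families of $k$-sets of a given finite size.

The main contribution of this paper is to identify that minimiser whenever $q$ is a binomial coefficient $\binom pk$, for a class of weights that includes $\chi^2_1$. The comparison has no error term and holds for the whole distribution, so it bounds the probability of overfitting as well as the bias. For orthonormal features and pure Gaussian noise, it shows that *all-subsets regression, the standard example of the failure of AIC, is the least biased family of its size.* To our knowledge this is new even for expectations.

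## 2 Akaike's Information Criterion after Selection

### 2.1 Models and Their Bias

Let $\mathbf y\sim N(0,I_n)$, let $\mathbf f_1,\mathbf f_2,\dots$ be orthonormal features, and put $z_i=\mathbf f_i'\mathbf y$. A set $S$ of features specifies the normal model with identity covariance and mean in their span. Let $\mathcal F$ be a family of $q$ distinct sets of size $k$. The number of features is unrestricted, with $n$ large enough to accommodate them.

Fitting $S$ by maximum likelihood lowers twice the negative log-likelihood by $\sum_{i\in S}z_i^2$. The same sum is twice the Kullback–Leibler divergence from the truth to the fitted distribution. For the best-fitting model, both therefore equal

$$M(\mathcal F)=\max_{S\in\mathcal F}\sum_{i\in S}w_i,\qquad w_i=z_i^2. \tag{1}$$

As in [2], the penalty that gives an unbiased estimate of the cross-entropy risk is $2\,\mathrm E M(\mathcal F)$. The AIC prefers some member of $\mathcal F$ to the true empty model exactly when $M(\mathcal F)>2k$.

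**Example: Three Models with Two Features.** The AIC acts as though $\mathrm EM=2$. Table 1 gives the actual values, computed from $\alpha(1,2)=1+2/\pi$ and $\alpha(1,3)=1+2\sqrt3/\pi$.

**Table 1.** Expected best fit for three families with $k=2$, $q=3$

| Family | $\{12,13,23\}$ | $\{12,13,14\}$ | $\{12,34,56\}$ |
|---|---|---|---|
| $\mathrm EM$ | 2.807 | 3.103 | 3.667 |

### 2.2 The Reference Variable

We say that a weight has *decreasing failure rate* (DFR) if it is distributed as $\phi(\xi)$, where $\xi$ is standard exponential and $\phi:[0,\infty)\to\mathbb R$ is convex and nondecreasing. If $f$ and $\bar F$ are the density and survival function of $\chi^2_d$, then

$$\frac{\bar F(w)}{f(w)}=\int_0^\infty(1+s/w)^{d/2-1}e^{-s/2}\,ds. \tag{2}$$

For $d\le2$ this is nondecreasing in $w$ and at most 2. The inverse $\phi$ of $-\log\bar F$ is then convex, so $\chi_1^2$ and $\chi_2^2$ are DFR.

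Define $g(u)=\phi(-\log(1-e^{-u}))$. This function is nonincreasing, and $g(\xi)$ has the same law as $\phi(\xi)$. For real $x\ge k$ and independent standard exponentials $E_1,E_2,\dots$, put

$$x_j=x-j+1,\qquad u_j=\sum_{i\le j}\frac{E_i}{x_i},\qquad W_{k,x}=\sum_{j=1}^k g(u_j). \tag{3}$$

When $x=p$ is an integer, $u_1,\dots,u_k$ are distributed as the $k$ smallest of $p$ standard exponentials [8]. Thus $W_{k,p}$ is distributed as the sum of the $k$ largest of $p$ weights, which is the best fit in all-subsets regression.

## 3 The Least Bias in AIC for Multiple Selection

Write $A\le_{\rm st}B$ if $\mathrm P(A>t)\le\mathrm P(B>t)$ for all $t$. Assume the following.

1. The data are pure Gaussian noise of known variance, and the features are orthonormal.
2. The family $\mathcal F$ consists of $q\ge1$ distinct sets of $k\ge1$ features.

Let $x\ge k$ be the real solution of $\binom xk=q$, and let $\beta(k,q)=\mathrm EW_{k,x}$ for $\chi^2_1$ weights.

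**Theorem 1:** *Under these conditions, $W_{k,x}\le_{\rm st}M(\mathcal F)$ and*

$$\beta(k,q)\le \mathrm EM(\mathcal F)\le\alpha(k,q). \tag{4}$$

*If $x$ is an integer, the lower bound is attained exactly when $\mathcal F$ consists of all $k$-subsets of some $x$ features. For every $q$, some family has $\mathrm EM(\mathcal F)\le\beta(k,q)+2k/\lceil x\rceil$.*

The upper bound is that of [2], and is attained by disjoint sets. The lower bound is a special case of the next result.

**Theorem 2:** *Let the weights $w_i$ in (1) be independent with a common DFR law. If $\mathcal F$ is a family of $\binom xk$ distinct $k$-sets, where $x\ge k$ is real, then $W_{k,x}\le_{\rm st}M(\mathcal F)$.*

The real parameter $x$ plays the same part as in Lovász's form of the Kruskal–Katona theorem [9]. The proof first bounds the distribution function of $M(\mathcal F)$ by a log-concave function of $k$ entropies of $\mathcal F$. It then shows, by a first-order calculation, that this function is largest at the entropies of the all-subsets family.

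### 3.1 Preliminaries

We use two standard results.

- *Prékopa's theorem* [10]: integrating a log-concave function over some of its variables leaves a log-concave function of the others.
- *Harris's inequality* [11]: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

The case $x=k$ of Theorem 2 is an equality, so assume $x>k$. We may also assume that $\phi$ is continuously differentiable with $0<c\le\phi'\le C$. Every convex nondecreasing function is a pointwise limit of convex functions of this kind, and the stochastic order passes to limits. We accordingly set $g(0)=\infty$.

Let $\rho(u)=u/(e^u-1)$. This function is decreasing and at most 1. It is log-concave, because
$$(\log\rho)''(u)=\frac1{4\sinh^2(u/2)}-\frac1{u^2}<0.$$
Since $u|g'(u)|=\rho(u)\,\phi'(-\log(1-e^{-u}))$, we have

$$u|g'(u)|\le C,\qquad |g'|\text{ is nonincreasing},\qquad y\mapsto g(e^y)\text{ is convex}. \tag{5}$$

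Choose a member of $\mathcal F$ uniformly, and list its elements in uniformly random order as $X_1,\dots,X_k$. The *entropy vector* $\ell$ of $\mathcal F$ has entries $\ell_j=H(X_j\mid X_1,\dots,X_{j-1})$, in natural logarithms. The following lemma is due to Chao and Yu [12]. A proof is included for completeness.

**Lemma 1:** *We have $\sum_j\ell_j=\log(k!\,|\mathcal F|)$, and $\ell_j\ge\log(1+e^{\ell_{j+1}})$ for $j<k$.*

*Proof:* The identity is the chain rule. Let $B$ be an independent Bernoulli($\theta$) variable. Put $X'=X_j$ if $B=1$, and $X'=X_{j+1}$ otherwise. Then $(X_{<j},X')$ has the law of $(X_{<j},X_j)$, and $(X_j,X')$ determines $B$. Hence
$$\ell_j=H(X'\mid X_{<j})\ge H(X'\mid X_{\le j})=H(B)+(1-\theta)\ell_{j+1}.$$
Take $\theta=1/(1+e^{\ell_{j+1}})$. □

### 3.2 A Log-concave Bound

For $\ell,\tau\in\mathbb R^k$ define

$$m_k(\ell,\tau)=\inf\Big\{\sum_{j=1}^kg(v_j):\ v_j>0,\ \ e^{\ell_j}v_j+\sum_{i<j}v_i\le\tau_j\ \text{ for all }j\Big\}, \tag{6}$$

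with $\inf\emptyset=\infty$ and $m_0=0$. By (5), the objective and constraints are jointly convex in $(\log v,\ell,\tau)$. Therefore $m_k$ is convex in $(\ell,\tau)$. It is also nonincreasing in $\tau$.

Let $T_j=E_1+\dots+E_j$, and for $A\ge0$ put

$$\Phi_k(\ell,A,t)=\mathrm P\big(m_k(\ell,(A+T_1,\dots,A+T_k))\le t\big).$$

In particular, $\Phi_0$ is the indicator of $t\ge0$. The function $\Phi_k$ is nondecreasing in $A$ and $t$. By Prékopa's theorem it is jointly log-concave in $(\ell,A,t)$.

**Lemma 2:** *Let $\mathcal F$ be a nonempty family of $k$-subsets of a finite set $V$, with entropy vector $\ell$. Let $\xi_i$ be independent standard exponentials. For all $t$ and all $a\in[0,\infty)^V$, writing $|a|=\sum_ia_i$,*

$$Z(a):=\mathrm P\Big(\max_{S\in\mathcal F}\sum_{i\in S}g(a_i+\xi_i)\le t\Big)\le\Phi_k(\ell,|a|,t).$$

*Proof:* We use induction on $k$, the case $k=0$ being an equality. Fix $t$. Let $Z_i(a)$ be the probability defining $Z(a)$ with $\xi_i$ set to zero. Let $\Theta(A)$ be the probability defining $\Phi_k(\ell,A,t)$ with $E_1$ set to zero. Then $\Theta$ is nondecreasing, and

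$$\Phi_k(\ell,A,t)=e^A\int_A^\infty e^{-s}\Theta(s)\,ds. \tag{7}$$

Write $\ell'=(\ell_2,\dots,\ell_k)$. Fixing $v_1=v$ in (6) gives

$$\Theta(A)\ge\Phi_{k-1}(\ell',A-v,t-g(v))\qquad\text{for }0<v\le Ae^{-\ell_1}. \tag{8}$$

Put $\pi_i=\mathrm P(X_1=i)$ and $V_+=\{i:\pi_i>0\}$. We claim that for every $a$,

$$Z_i(a)\le\Theta(|a|)\quad\text{for some }i\in V_+. \tag{9}$$

If $a_i=0$ for some $i\in V_+$, then $Z_i(a)=0$ and the claim holds. Otherwise, for $i\in V_+$ let $\ell^{(i)}$ be the entropy vector of $\{S\setminus\{i\}:i\in S\in\mathcal F\}$, so that $\sum_i\pi_i\ell^{(i)}=\ell'$. Keeping only the sets that contain $i$ and applying the induction hypothesis,
$$Z_i(a)\le\Phi_{k-1}\big(\ell^{(i)},|a|-a_i,t-g(a_i)\big).$$

Let $v=\prod a_i^{\pi_i}$, with sums and products taken over $V_+$. The arithmetic–geometric mean inequality and (5) give
$$v\le\sum\pi_ia_i,\qquad ve^{\ell_1}=\prod(a_i/\pi_i)^{\pi_i}\le|a|,\qquad g(v)\le\sum\pi_ig(a_i).$$
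Using log-concavity, monotonicity and (8) in turn,
$$\prod Z_i(a)^{\pi_i}\le\Phi_{k-1}\Big(\ell',|a|-\sum\pi_ia_i,\,t-\sum\pi_ig(a_i)\Big)\le\Phi_{k-1}(\ell',|a|-v,t-g(v))\le\Theta(|a|).$$
This proves (9).

Now let $D(a)=Z(a)-\Phi_k(\ell,|a|,t)$. We have $Z(a)=e^{|a|}\int_{y\ge a}1_K(y)e^{-|y|}dy$ for a fixed set $K$, so with (7) the function $D$ is continuous and bounded. Suppose $D$ is positive somewhere. Then $e^{-|a|/2}D(a)$ attains a positive maximum at some $a$. Choose $i$ as in (9) for this $a$.

The function $Z_i$ is right-continuous in $a_i$, because its defining events shrink to the limiting event as $a_i$ decreases. The right derivative of $Z$ in $a_i$ is therefore $Z-Z_i$. By (7), the right derivative of $\Phi_k$ in $A$ is $\Phi_k-\Theta(A+)$. Hence the right derivative of $e^{-|a|/2}D(a)$ in $a_i$ is
$$e^{-|a|/2}\big[D(a)/2+\Theta(|a|+)-Z_i(a)\big]>0,$$
which contradicts maximality. □

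### 3.3 The Bound near the All-Subsets Family

Write $W=W_{k,x}$, $T=(T_1,\dots,T_k)$ and $\ell_j^*=\log x_j$. From (3),

$$x_ju_j+\sum_{i<j}u_i=T_j. \tag{10}$$

Define
$$\Lambda_j=-\frac{\partial W}{\partial E_j}=\frac1{x_j}\sum_{i=j}^k|g'(u_i)|,\qquad\Lambda_{k+1}=0,\qquad\lambda_j=\Lambda_j-\Lambda_{j+1}.$$

**Lemma 3:** *The variables $\lambda_ju_j$ are nonnegative and bounded. For every $\theta\in\mathbb R^k$,*
$$m_k(\ell^*+\theta,T)\ge W+\sum_jx_j\theta_j\lambda_ju_j,$$
*with equality at $\theta=0$.*

*Proof:* Since $x_j\Lambda_j-x_{j+1}\Lambda_{j+1}=|g'(u_j)|$, we have

$$x_j\lambda_j+\Lambda_{j+1}=|g'(u_j)|. \tag{11}$$

By (5), $0\le\Lambda_{j+1}\le\frac{k-j}{x-j}|g'(u_j)|\le|g'(u_j)|$. Hence $0\le x_j\lambda_ju_j\le C$.

Let $v$ be feasible in (6) at $(\ell^*+\theta,T)$, and put $\delta_j=\log(v_j/u_j)$. The inequality $e^s\ge1+s$ and (10) give
$$x_ju_j(\theta_j+\delta_j)+\sum_{i<j}u_i\delta_i\le0.$$
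Multiply by $\lambda_j$ and sum over $j$. By (11) and the convexity in (5),
$$\sum_jx_j\theta_j\lambda_ju_j\le-\sum_ju_j|g'(u_j)|\delta_j\le\sum_jg(v_j)-W.$$
At $\theta=0$ the point $v=u$ is feasible, which gives equality. □

For $1\le J\le k$, let $\mathrm P_J$ be the law of $(u_1,\dots,u_{k+1})$ obtained from (3) by setting $E_{J+1}=0$. The variable $u_{k+1}$ is defined because $x>k$. For a bounded nonincreasing function $\zeta$, put
$$r_J=\mathrm E_{\mathrm P_J}[u_J\zeta(W)],\qquad h_J=\mathrm Eu_J=\sum_{j\le J}1/x_j.$$

**Lemma 4:** *We have $r_J/h_J\ge r_k/h_k$ for all $J\le k$.*

*Proof:* For a finite measure $\mu$, write $\langle\mu\rangle$ for the mean of $\zeta(W)$ under its normalisation. Thus $r_J/h_J=\langle u_J\mathrm P_J\rangle$.

Let $U_j=1-e^{-u_j}$ and $s_j=-\log U_j$, so that $W=\sum_{j\le k}\phi(s_j)$. By (10) with $j=k+1$, the vector $(U_1,\dots,U_{k+1})$ has density proportional to
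$$\psi(U)=(1-U_{k+1})^{x-k-1}\quad\text{on }0<U_1<\dots<U_{k+1}<1.$$
Given $U_{k+1}$, the other coordinates are uniform order statistics. Hence [8]

$$s_j=s_{k+1}+\sum_{i=j}^kE_i'/i, \tag{12}$$

where $E_1',\dots,E_k'$ are independent standard exponentials, independent of $s_{k+1}$. Let $\mathrm P_J'$ be the law obtained by setting $E_J'=0$.

Both $\mathrm P_J$ and $\mathrm P_J'$ live on the face $U_J=U_{J+1}$. The maps (3) and (12) are linear. So the density of $(u_i)_{i\ne J+1}$ under $\mathrm P_J$ is proportional to the restriction to that face of $\psi(U)\prod_{i\le k+1}(1-U_i)$. Likewise, the density of $(s_i)_{i\ne J+1}$ under $\mathrm P_J'$ is proportional to the restriction of $\psi(U)\prod_{i\le k+1}U_i$. In the coordinates $(U_i)_{i\ne J+1}$, these become $(1-U_J)\psi(U)$ and $U_J\psi(U)$. Since $u_J(1-U_J)/U_J=\rho(u_J)$,

$$u_J\mathrm P_J\ \propto\ \rho(u_J)\mathrm P_J'. \tag{13}$$

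In particular $r_k/h_k=\langle\rho(u_{k+1})\mathrm P_k'\rangle$. For $J<k$ it now suffices to show that

$$\langle\rho(u_{k+1})\mathrm P_k'\rangle\le\langle\rho(u_{k+1})\mathrm P_J'\rangle\le\langle u_J\mathrm P_J\rangle. \tag{14}$$

For the first inequality, fix $s_{k+1}$ and all $E_i'$ with $i\ne J,k$. Let $c_1\ge\dots\ge c_k$ be the values of (12) when $E_J'=E_k'=0$, and let $E$ be a standard exponential. Under $\mathrm P_k'$, the vector $(s_1,\dots,s_k)$ is obtained by adding $E/J$ to the first $J$ entries of $c$. Under $\mathrm P_J'$, it is obtained by adding $E/k$ to every entry. The first vector majorises the second. Since $\phi$ is convex, the first gives the larger $W$, and so the smaller $\zeta(W)$.

For the second inequality, let $\mathrm Q$ be the normalisation of $u_J\mathrm P_J$. By (13), $\rho(u_{k+1})\mathrm P_J'\propto L\,\mathrm Q$, where
$$L=\frac{\rho\big(u_J+\sum_{i=J+2}^{k+1}E_i/x_i\big)}{\rho(u_J)}\le1.$$
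By (12), the vector $R=(U_i/U_J)_{i<J}$ is independent of $u_J$ under the original law. Consequently $R,u_J,E_{J+2},\dots,E_{k+1}$ are independent under $\mathrm Q$.

For fixed $R$, every $u_i$ is nondecreasing in $(u_J,E_{J+2},\dots,E_{k+1})$, and hence so is $\zeta(W)$. The factor $L$ does not involve $R$. It is nonincreasing in the same variables, because $\rho$ is decreasing and log-concave. Harris's inequality gives $\mathrm E_{\mathrm Q}[L\zeta(W)]\le\mathrm E_{\mathrm Q}L\cdot\mathrm E_{\mathrm Q}\zeta(W)$, which completes (14). □

### 3.4 Proofs of the Theorems

*Proof of Theorem 2:* Let $\ell$ be the entropy vector of $\mathcal F$. Put $b_j=x_j(\ell_j-\ell_j^*)$ for $j\le k$, and $b_{k+1}=0$. Since $\prod_{j\le k}x_j=k!\,|\mathcal F|$, Lemma 1 gives $\sum_jb_j/x_j=0$. Bounding the convex function $\log(1+e^y)$ below by its tangent at $\ell_{j+1}^*$, it also gives
$$\ell_j\ge\ell_j^*+\frac{x_{j+1}}{x_j}(\ell_{j+1}-\ell^*_{j+1})\qquad(j<k).$$
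Thus $b_1\ge\dots\ge b_k$.

Let $Y=\sum_jb_j\lambda_ju_j$, which is bounded. For $0<\varepsilon<1$, Lemma 2 with $a=0$, log-concavity and Lemma 3 yield

$$\mathrm P(W\le t)^{1-\varepsilon}\,\mathrm P(M\le t)^\varepsilon\le\Phi_k\big(\ell^*+\varepsilon(\ell-\ell^*),0,t\big)\le\mathrm P(W+\varepsilon Y\le t). \tag{15}$$

Let $\eta\ge0$ be continuous with compact support, and let $\zeta(s)=\int_s^\infty\eta$. We claim that

$$\mathrm E[\eta(W)Y]\ge0. \tag{16}$$

We have $\partial\zeta(W)/\partial E_j=\eta(W)\Lambda_j$. Integration by parts against the exponential density gives
$$\mathrm E[\eta(W)\Lambda_jE_j]=\mathrm E[(E_j-1)\zeta(W)],\qquad \mathrm E[\eta(W)\Lambda_{J+1}u_J]=\mathrm E[u_J\zeta(W)]-r_J.$$
Summation by parts gives $\sum_{j\le J}\lambda_ju_j=\sum_{j\le J}\Lambda_jE_j/x_j-\Lambda_{J+1}u_J$. Therefore
$$\mathrm E\Big[\eta(W)\sum_{j\le J}\lambda_ju_j\Big]=r_J-h_J\,\mathrm E\zeta(W).$$
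Since $b_J-b_{J+1}\ge0$ for $J<k$, Lemma 4 shows that
$$\mathrm E[\eta(W)Y]=\sum_{J=1}^k(b_J-b_{J+1})\big(r_J-h_J\mathrm E\zeta(W)\big)\ge\Big(\frac{r_k}{h_k}-\mathrm E\zeta(W)\Big)\sum_{J=1}^k(b_J-b_{J+1})h_J.$$
The last sum equals $\sum_jb_j/x_j=0$, which proves (16).

Suppose that $\mathrm P(M\le t_0)>\mathrm P(W\le t_0)$ for some $t_0$. As $M>k\phi(0)$ almost surely, we have $t_0>k\phi(0)$, and so $\mathrm P(W\le t_0)>0$. By right-continuity there are $\gamma>1$ and an interval on which $\mathrm P(M\le t)\ge\gamma\,\mathrm P(W\le t)>0$. Integrating (15) against a nonzero $\eta$ supported in this interval gives
$$\gamma^\varepsilon\,\mathrm E\zeta(W)\le\mathrm E\zeta(W+\varepsilon Y).$$
The two sides agree at $\varepsilon=0$. Comparing their right derivatives there gives $0<\log\gamma\cdot\mathrm E\zeta(W)\le-\mathrm E[\eta(W)Y]$, contrary to (16). □

*Proof of Theorem 1:* The lower bounds follow from Theorem 2 and (2). The events $\{\sum_{i\in S}w_i\le t\}$ are decreasing, so Harris's inequality gives $\mathrm P(M\le t)\ge\mathrm P(\chi_k^2\le t)^q$. This proves the upper bound.

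If $x$ is an integer, the all-subsets family attains the lower bound by Section 2.2. Conversely, equal means together with the stochastic order force $M$ and $W_{k,x}$ to have the same law. Suppose $\mathcal F$ uses $N$ features in all. Over those features $\max_iw_i\le M\le k\max_iw_i$, so $\mathrm P(M\le t)$ has exact order $t^{N/2}$ as $t\downarrow0$. For $W_{k,x}$ the order is $t^{x/2}$. Hence $N=x$, and $\mathcal F$ contains every $k$-subset of these features.

If $x$ is not an integer, let $N=\lceil x\rceil$ and take any $q$ of the $k$-subsets of $N$ features. Then $\mathrm EM\le\mathrm EW_{k,N}$, while (3) gives $\beta(k,q)\ge\mathrm EW_{k,N-1}$. Let $\omega$ be the $k$th largest of $w_1,\dots,w_{N-1}$. Since $\bar F\le2f$ by (2),
$$\mathrm EW_{k,N}-\mathrm EW_{k,N-1}=\mathrm E(w_N-\omega)_+\le2\,\mathrm P(w_N>\omega)=2k/N.\qquad\square$$

## 4 Discussion and Impact

Under the conditions of Theorem 1, no pattern of overlap reduces the required penalty below $2\beta(k,q)$, and the least required penalty is at most $2\beta(k,q)+4$. Also, the AIC prefers a $k$-feature model to the truth with probability at least $\mathrm P(W_{k,x}>2k)$. For $k=1$ this recovers the overfitting probabilities tabulated in [2]. For larger $k$, it gives a lower bound that needs no independence between the models.

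We can also measure the room between the two bounds. For $\chi^2_d$ weights, the tail formula gives $\phi(s)=2s+(d-2)\log(1+s)+O(1)$ uniformly in $s\ge0$. The $j$th largest of $N$ standard exponentials differs from $\log N$ by a bounded amount in $L^1$. Hence, for fixed $j$ and $d$, the $j$th largest of $N$ independent $\chi^2_d$ variates has mean

$$2\log N+(d-2)\log\log N+O(1). \tag{17}$$

For fixed $k$ and $q\to\infty$ we have $x\sim(k!\,q)^{1/k}$, and so
$$\alpha(k,q)=2\log q+(k-2)\log\log q+O(1),\qquad\beta(k,q)=2\log q-k\log\log q+O(1).$$
The leading term of the bound in [2] thus cannot be improved for *any* orthogonal family. The largest possible reduction in $\mathrm EM$ is $2(k-1)\log\log q+O(1)$.

Overlap can matter much more when $k$ grows. If $q=k+1$, then $\beta(k,q)-k<1$, whereas $(\alpha(k,q)-k)/\sqrt k\to\infty$ by the central limit theorem.

### 4.1 Theorem 1 and Correlated Features

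For general features, let $M=\max_{S\in\mathcal F}\|P_S\mathbf y\|^2$, where $P_S$ projects onto the span of the features in $S$. A weaker bound survives, but it must depend on the design.

**Proposition 1:** *Let $\mathbf y\sim N(0,I_n)$ and $|\mathcal F|=\binom xk$. If the Gram matrix $G$ of the features has condition number $\kappa<\infty$, then $W_{k,x}/\kappa\le_{\rm st}M$. On the other hand, for all $p\ge k$, the infimum of $\mathrm EM$ for all-subsets regression on $p$ linearly independent features is $k$.*

*Proof:* Let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $G$. The vector $z=(\mathbf f_i'\mathbf y)_i$ is $N(0,G)$, and $\|P_S\mathbf y\|^2\ge\|z_S\|^2/\sigma_+$. By Anderson's inequality [13], enlarging the covariance of a centred Gaussian vector cannot raise the probability of a symmetric convex set. Apply this to $G\succeq\sigma_-I$ and the sets $\{\max_S\|z_S\|^2\le t\}$, and then use Theorem 1.

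For the second statement, $\mathrm EM\ge k$ always holds. Take $\mathbf f_i=(1,\varepsilon i,\dots,(\varepsilon i)^{p-1})'$ for $i=1,\dots,p$, which are linearly independent. The span of any $k$ of them is also spanned by their divided differences of orders $0,\dots,k-1$. As $\varepsilon\to0$ these tend to the first $k$ coordinate vectors. All the projections $P_S$ therefore have the same limit, and $\mathrm EM\to k$ by dominated convergence. □

## 5 Selection of Grouped Features

Features often enter a model in groups, such as the contrasts of a factor. Suppose the orthonormal features are divided into disjoint groups of size $d$, and each candidate model consists of $k$ groups. On pure noise, (1) then holds with $\chi^2_d$ weights. The next result shows that the DFR hypothesis cannot simply be dropped, and that it marks the exact boundary for these models.

**Proposition 2:** *For $d\in\{1,2\}$ and all $p\ge k$, the family of all $k$-subsets of $p$ groups minimises $M$ stochastically among families of $\binom pk$ distinct $k$-sets. For every $d\ge3$, it fails to minimise even $\mathrm EM$ when $k=2$ and $p$ is sufficiently large.*

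*Proof:* The first statement follows from Theorem 2 and (2). For the second, (17) shows that the family of all pairs has
$$\mathrm EM=4\log p+2(d-2)\log\log p+O(1).$$
A family of $\binom p2$ pairs that all share one group has
$$\mathrm EM=4\log p+(d-2)\log\log p+O(1),$$
which is eventually smaller. □

### 5.1 Application: Selecting Fourier Frequencies

When sinusoids are fitted to Gaussian white noise of known variance, each Fourier frequency in $(0,\pi)$ contributes an orthogonal sine–cosine pair, so $d=2$ and $\phi(s)=2s$. The $j$th largest of $p$ standard exponentials has mean $\sum_{i=j}^p1/i$. Therefore any list of $\binom pk$ distinct models with $k$ frequencies requires a penalty of at least
$$4k\Big(1+\sum_{i=k+1}^p\frac1i\Big),$$
in place of the AIC value $4k$. An unrestricted search over $p$ frequencies requires exactly this amount.

## 6 Conclusion

For orthonormal features and pure Gaussian noise of known variance, this paper supplied the lower counterpart of the bias bound of Schmidt and Makalic. Among families of $\binom pk$ models with $k$ features, disjoint models have the most bias and all-subsets regression has the least. The lower bound holds in the stochastic order and extends to all DFR weights. When $q$ is not of the form $\binom pk$, the least bias has been determined only to within an additive constant, and the exact minimising family remains open.
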